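# Lexicographically Optimal Reactive Power Sharing Under Voltage Limits by Neighbor Comparisons in Monotone AC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—**Voltage limits can make proportional reactive power sharing among inverter-based resources (IBRs) impossible. This article characterizes the best sharing that remains possible, in which the largest loading is minimal, then the second largest, and so on. It also shows how to attain this optimum without line or load data. We use the nonlinear ac power flow with impedance loads and assume that raising one voltage relieves the neighboring IBRs. At given angles, this holds in lossy networks whose branch angles are smaller than their impedance angles. The controller is a relay: an IBR lowers its voltage quickly if no electrical neighbor is more loaded, and raises it slowly otherwise. With ideal switching and any admissible initial voltages, the loadings above any fixed positive floor become optimal for the present angles and loads in finite time. They stay exactly optimal while angles and loads vary slowly enough relative to the relay. We prove synchronization of the coupled system for first-order droop and small conductances. An example with $n$ IBRs shows that excluding the saturated units from average-based sharing can give a peak loading of order $n$ times the optimum.

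**Index Terms—**Distributed control, finite-time convergence, inverter-based resources, reactive power sharing, voltage containment.

## I. Introduction

An inverter-based resource (IBR) can take over reactive power from its neighbors by holding a higher voltage than they do. Voltages must stay in a narrow band, so this transfer is limited, and sharing in proportion to the ratings may be impossible. A controller then has to decide which IBRs carry the excess. That decision determines whether some unit is overloaded, and it should not depend on line and load data that the operator rarely has.

### A. Literature Review and Research Gaps

Consensus controllers without voltage limits are analyzed in [1] under a decoupling assumption, and in [2] with angle coupling for lossless or homogeneous lines. In [3], the compromise between sharing and voltage regulation is set by tuning. Voltage limits are handled through selected leaders in [4] and through model-based optimization in [5], [6]. The authors of [6] point out that their neighbor-to-neighbor implementation dictates the cost function, which differs from a fairness cost. Recent work covers line and load dynamics [7] and large-signal stability in dc and ac microgrids [8], [9].

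Our starting point is the work of Abdolmaleki, Simpson-Porco, and Bergna-Diaz [10]. Their controller needs no grid model and contains the voltages at all times. A distributed optimizer supplies the average loading, the unsaturated IBRs track it up to a small error, and the saturated IBRs are excluded. Stability is proved for a linearized power flow, under a matrix inequality and a timescale separation. No optimality is claimed for the resulting allocation.

The closest optimality results are those of Agner *et al.* [11] and Agner and Rantzer [12] for saturated resource networks with a similar sign structure. They use a network-wide anti-windup signal whose equilibria minimize the largest error. Convergence to these equilibria needs further assumptions.

Two gaps remain. First, exclusion can concentrate the burden on one IBR, while minimizing the peak alone can leave the other loadings undetermined. Section V illustrates both effects. Second, we know of no controller that attains the lexicographically best allocation under voltage limits without knowing the impedances, or that holds it exactly during transients.

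### B. Contributions

All results concern impedance loads and networks with the sign structure of Assumption 1, or a stated weakening of it.

***C1)*** We characterize the lexicographic optimum by conditions that involve only the graph, the order of neighboring loadings, and the active limits (Theorem 1). Under a positivity condition, the optimum is unique and gives exact sharing whenever that is possible. Otherwise it splits the network into zones of exact sharing (Proposition 1).

***C2)*** We show that an ideal relay, driven by comparisons between electrical neighbors, reaches the optimum in finite time from all admissible voltages. It then tracks the optimum exactly under sufficiently slow changes of angles and loads (Theorem 2). For constant data, comparison with the network-wide maximum minimizes the peak on an unknown topology, in a time independent of all impedances (Theorem 3).

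***C3)*** We close the loop with frequency droop in two regimes (Theorem 4). For small conductances and first-order droop, a fast relay gives exponential synchronization. If the droop loop is stable and the sign structure survives elimination of the angles, a slow relay approaches the optimum that accounts for the angle response.

Several tools are borrowed. Lexicographic fairness and its bottleneck characterization come from data networks [13]. Lemma 1 is the classical argument for gross substitutes [14], also used in wireless power control [15]. Up/down power control with given targets is studied in [16], and finite-time sign-based consensus in [17]. Representing a lexicographic order by rapidly decreasing weights is also known [18].

Section II gives the model and Section III the controller. Section IV contains the analysis, Section V two analytical case studies, and Section VI the conclusion.

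## II. System Modeling and Power Sharing Definition

### A. Inverter-Based Power Network

We use the model of [10]. There are $n\ge2$ IBRs with ratings $S_i$, voltage magnitudes $V_i$, and frequency droop

$$\dot\theta_i=\omega_{\rm nom}+\Omega_i,\qquad \tau_\Omega\dot\Omega_i=-\Omega_i-mP_i/S_i .\tag{1}$$

The loads are impedances and are included in the symmetric reduced admittance matrix $G+\mathrm jB$. With $\theta_{ij}=\theta_i-\theta_j$,

$$\begin{aligned}P_i&=\textstyle\sum_jV_iV_j(G_{ij}\cos\theta_{ij}+B_{ij}\sin\theta_{ij}),\\ Q_i&=\textstyle\sum_jV_iV_j(G_{ij}\sin\theta_{ij}-B_{ij}\cos\theta_{ij}).\end{aligned}\tag{2}$$

Put $x_i=\ln V_i$. The voltage limits define a box $\mathcal X=\prod_i[x_i^{\min},x_i^{\max}]$ with nonempty interior. Its longest side is denoted by $w$. The *loading* of IBR $i$ is $q_i=Q_i/S_i$.

We write $q=q(x,p)$, where $p$ ranges over a compact set $\mathcal P$ and collects the quantities that the voltage controller does not set. We omit $p$ when it is fixed. Let $J=\partial q/\partial x$, let $\mathbf 1$ be the vector of ones, and let $\mathcal C=\mathcal X+\mathbb R\mathbf 1$, a convex set.

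**Assumption 1 (Monotone Network).** The map $q$ is continuously differentiable near $\mathcal C\times\mathcal P$. There is a connected undirected graph $\mathcal G$, with neighbor sets $N_i$, such that on $\mathcal C\times\mathcal P$:

1. $q(x+c\mathbf 1,p)=e^{2c}q(x,p)$ for all real $c$;
2. $J_{ij}<0$ for $j\in N_i$, and $J_{ij}=0$ for all other $j\ne i$.

The first property implies

$$J\mathbf 1=2q.\tag{3}$$

We apply the assumption to two maps.

*The instantaneous map* is (2), with $p$ consisting of the angle differences and admittances. Here $\mathcal G$ is the branch graph of the reduced network. Property 1 always holds. Property 2 holds if every branch satisfies

$$B_{ij}>0,\qquad |\theta_{ij}|<\arctan\big(B_{ij}/|G_{ij}|\big).\tag{4}$$

For a resistive-inductive branch, the right-hand side is its impedance angle.

*The synchronized map* $\bar q(x)$ results from inserting into (2) the angles at which (1) synchronizes. These angles are unchanged by a common scaling of the voltages, so property 1 holds again. Property 2 is now a separate condition, usually with $\mathcal G$ complete. Appendix B gives lossy networks that satisfy it.

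**Lemma 1 (Comparison).** Let $x,y\in\mathcal X$ and $d=y-x$. If $d_i\ge d_j$ for all $j\in N_i$, then $q_i(y)\ge e^{2d_i}q_i(x)$. Equality requires $d_j=d_i$ for all $j\in N_i$.

*Proof.* The segment from $x+d_i\mathbf 1$ to $y$ lies in $\mathcal C$. Along it, the derivative of $q_i$ is $\sum_{j\in N_i}J_{ij}(d_j-d_i)\ge0$. This derivative is positive unless $d_j=d_i$ for all $j\in N_i$. ∎

### B. Optimal Power Sharing

Fix a floor $\sigma>0$, as small as desired. It enters the analysis only. Let $\ell(x,p)$ be the vector of the numbers $\max\{q_i(x,p),\sigma\}$, sorted in nonincreasing order.

**Definition 1.** A profile $x\in\mathcal X$ is *optimal* for $p$ if it minimizes $\ell(\cdot,p)$ over $\mathcal X$ in the lexicographic order.

Optimal profiles exist and form a closed set, since one can minimize $\ell_1,\ell_2,\dots$ successively over compact sets. Proposition 1 gives a condition under which the floor has no effect.

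## III. Proposed Controller

### A. Relay Voltage Control

Choose a rate $b>0$ and a ratio $r>n-1$. Each IBR exchanges its loading with its neighbors in $\mathcal G$ and applies

$$u_i=\begin{cases}-rb&\text{if }q_i\ge q_j\text{ for all }j\in N_i,\\ \ \ \ b&\text{otherwise.}\end{cases}\tag{5}$$

It integrates $\dot x_i=u_i$, stopping at the limits, and sets $V_i=e^{x_i}$. As in [10], containment therefore holds at all times.

The law needs the list of neighbors and an upper bound on $n$. If $\mathcal G$ is complete, as it is when all IBRs feed a common load network through connectors, each IBR only needs the network-wide maximum loading.

### B. Solutions and Implementation

The law is discontinuous at ties, which we describe as follows.

**Definition 2.** A *plateau* of level $s$ is a connected component of the subgraph of $\mathcal G$ induced by $\{i:q_i=s\}$. Its *neighbors* are the IBRs outside it that are adjacent to it.

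Each neighbor of a plateau is strictly more loaded or strictly less loaded than the plateau. Let $\mathcal U(q)$ be the set of $u\in[-rb,b]^n$ such that:

- **(R1)** $u_i=b$ whenever $i$ has a more loaded neighbor;
- **(R2)** $\sum_{i\in Z}u_i\le(|Z|-1-r)b$ for every plateau $Z$ without a more loaded neighbor.

This set is convex and compact, and it contains (5). Moreover, $\mathcal U(q')\subseteq\mathcal U(q)$ for $q'$ near $q$. Indeed, strict inequalities persist, and a plateau as in (R2) contains a plateau of $q'$ without a more loaded neighbor. Thus $\mathcal U$ includes all sliding motions of (5).

A *solution* is an absolutely continuous $x(t)\in\mathcal X$ such that, almost everywhere,

$$\dot x=u-\nu,\qquad u\in\mathcal U(q),\qquad \nu\in N_{\mathcal X}(x).\tag{6}$$

Here $N_{\mathcal X}$ is the normal cone: $\nu_i\ge0$ at an upper limit, $\nu_i\le0$ at a lower limit, and $\nu_i=0$ otherwise. Solutions exist for all time because $\mathcal X$ is closed and convex and $\mathcal U$ is bounded and upper semicontinuous with nonempty convex compact values [19, Ch. 5]. Our results hold for every solution.

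A practical implementation knows each difference $q_i-q_j$ only up to an error smaller than some $h>0$, because of noise, sampling, or delay. It should then lower the voltage when all its estimated differences are at least $-h$. This produces inputs in $[-rb,b]$ with

$$\begin{aligned}u_i&=-rb&&\text{if }q_i\ge q_j\text{ for all }j\in N_i,\\ u_i&=b&&\text{if }q_j>q_i+2h\text{ for some }j\in N_i.\end{aligned}\tag{7}$$

We call any implementation with these properties *$h$-accurate*.

## IV. Steady State, Stability Analysis, and Controller Gain Selection

Assumption 1 is in force unless stated otherwise.

### A. The Optimal Steady State and Its Properties

An *anchor* of a plateau is a member that is at its lower limit or has a more loaded neighbor. A plateau is *settled* if it has an anchor and all its less loaded neighbors are at their upper limits.

**Theorem 1 (Optimality Conditions).** A profile $x\in\mathcal X$ is optimal if and only if every plateau of level above $\sigma$ is settled. All optimal profiles agree at the IBRs loaded above $\sigma$ and at their neighbors.

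*Proof.* *Necessity.* Let $Z$ be an unsettled plateau of level $s>\sigma$.

If a less loaded neighbor $j$ is below its upper limit, raise $x_j$ slightly. No loading other than $q_j$ increases, and some loading in $Z$ decreases.

If $Z$ has no anchor, lower all $x_i$ with $i\in Z$ by the same small amount. By Lemma 1, all loadings in $Z$ decrease. Only the neighbors of $Z$ are otherwise affected, and they are less loaded.

In both cases, the loadings that were at least $s$ do not increase, one of them decreases, and the others remain below $s$. Hence $\ell$ decreases lexicographically.

*Sufficiency.* Suppose that all plateaus above $\sigma$ are settled, and let $y\in\mathcal X$ satisfy $\ell(y)\le_{\rm lex}\ell(x)$. Let $s_1>\dots>s_K$ be the levels of $x$ above $\sigma$. Put $H_k=\{i:q_i(x)\ge s_k\}$ and $H_0=\emptyset$. We show by induction that $d=y-x$ vanishes on $H_k$ and its neighbors.

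Assume this for $k-1$. Then $q(y)=q(x)$ on $H_{k-1}$, so $y$ already has every loading of $x$ that exceeds $s_k$. One more such loading would give $\ell(y)>_{\rm lex}\ell(x)$. Therefore

$$q_i(y)\le s_k\qquad\text{for }i\notin H_{k-1}.$$

Let $Z$ be a plateau of level $s_k$. Each neighbor $j$ of $Z$ has $d_j\le0$, because it belongs to $H_{k-1}$ or is at its upper limit. An anchor $a$ has $d_a\ge0$, because it is at its lower limit or is adjacent to $H_{k-1}$.

Let $i$ maximize $d$ over $Z$. Then $d_i\ge0$, and $d_i\ge d_j$ for all $j\in N_i$. Lemma 1 gives

$$s_k\ge q_i(y)\ge e^{2d_i}s_k .$$

Since $s_k>0$, we obtain $d_i=0$ and equality in Lemma 1. Thus $d$ vanishes on $N_i$. The members of $N_i\cap Z$ are again maximizers, and $Z$ is connected, so $d$ vanishes on $Z$ and its neighbors. This completes the induction.

Outside $H_K$, the entries of $\ell(x)$ have the least possible value $\sigma$. Hence $\ell(y)=\ell(x)$, which proves optimality and the last assertion. ∎

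**Proposition 1 (Steady-State Properties).** Suppose that every IBR supplies reactive power when all are at their upper limits, that is, $q(x^{\max})>0$. Let

$$\sigma<\sigma_0:=e^{-2w}\min_iq_i(x^{\max}).$$

Then the optimal profile $x^\star$ is unique and has the following properties.

1. **No Absorption:** $q_i(x^\star)\ge\sigma_0$ for all $i$.
2. **Ratings:** $x^\star$ lexicographically minimizes the sorted vector of the $|q_i|$. In particular, it meets every common bound on $|Q_i|/S_i$ that some admissible profile meets.
3. **Global Sharing:** If some profile in $\mathcal X$ gives equal loadings, so does $x^\star$.
4. **Partial Sharing:** Each connected component of the IBRs below their upper limits shares exactly. No IBR adjacent to such a zone is more loaded than the zone.

*Proof.* Let $x$ be optimal, and suppose that $L=\{i:q_i(x)<\sigma_0\}$ is nonempty. Let $i$ maximize $d=x-x^{\max}$ over $L$. If $i$ has a neighbor outside $L$, then $d_i=0$ by Theorem 1. Otherwise all its neighbors lie in $L$. In both cases $d_i\ge d_j$ on $N_i$, so Lemma 1 gives $q_i(x)\ge e^{2d_i}q_i(x^{\max})\ge\sigma_0$. This contradiction proves property 1, and uniqueness follows from Theorem 1.

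All loadings of $x^\star$ exceed the floor. A profile with a lexicographically smaller sorted vector $q$ would therefore have a smaller $\ell$. Together with $|q_i|\ge q_i$, this proves property 2.

If $y\in\mathcal X$ gives equal loadings, shift it by a multiple of $-\mathbf 1$ until some IBR reaches its lower limit. The loadings remain equal. The network is then a single settled plateau, so the shifted profile is $x^\star$. This proves property 3.

Finally, all plateaus of $x^\star$ are settled. An IBR below its upper limit thus has no more loaded neighbor, which gives property 4. ∎

### B. Stability Analysis

#### 1) Finite-Time Convergence and Exact Tracking

Let $p(t)\in\mathcal P$ be Lipschitz. It may be generated by the closed loop, so no particular angle dynamics is assumed here.

**Lemma 2 (Motion of the Plateaus).** Let $b=1$, and suppose that $\|\partial_pq(y,p)\dot p\|_\infty\le\varepsilon$ for all $y\in\mathcal X$. There are constants $c_0,C_0>0$, depending only on $q,\mathcal X,\mathcal P,\sigma,r$, with the following property. At almost every time at which $x$ is not optimal, let $s>\sigma$ be the highest level of an unsettled plateau. Then

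$$|\dot q_i|\le C_0\varepsilon\ \text{ if }q_i>s,\qquad \dot q_i\le-c_0+C_0\varepsilon\ \text{ if }q_i=s.\tag{8}$$

*Proof.* Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. We may therefore assume that $\dot q_i=\dot q_j$ whenever $q_i=q_j$, and that $\dot x_i=0$ whenever $x_i$ is at a limit. In particular, $\|\dot x\|_\infty\le r$.

Let $Z$ be a plateau of level above $\sigma$, and let $A=J_{ZZ}$. This matrix is irreducible with nonpositive off-diagonal entries, and $A\mathbf 1\ge2\sigma\mathbf 1$ by (3). It is thus a nonsingular M-matrix whose inverse is entrywise positive.

For each connected set $Z$, the pairs $(x,p)$ with $q_i\ge\sigma$ on $Z$ form a compact set. The entries of $A^{-1}$ therefore lie between two fixed positive constants. The same holds for the numbers $-J_{ij}$ on the edges.

Let $\lambda$ be the common value of $\dot q_i$ on $Z$. The chain rule gives

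$$\dot x_Z=A^{-1}\big(\lambda\mathbf 1+f+O(\varepsilon)\big),\qquad f_i=\sum_{j\notin Z}(-J_{ij})\dot x_j .\tag{9}$$

We treat the plateaus in decreasing order of level, down to $s$. The induction hypothesis is that all higher plateaus, which are settled, have velocities $O(\varepsilon)$.

By (R1), a less loaded neighbor of $Z$ has velocity $1$, unless it is at its upper limit and has velocity $0$. Hence $f=f^++O(\varepsilon)$ with $f^+\ge0$. If all less loaded neighbors are at their upper limits, then $f^+=0$. Otherwise some entry of $f^+$ is at least a fixed positive constant.

Suppose that $Z$ has an anchor $a$. It is either at its lower limit, or it is adjacent to a higher settled plateau and hence at its upper limit. So $\dot x_a=0$, and row $a$ of (9) gives

$$\lambda=-\frac{(A^{-1}f^+)_a}{(A^{-1}\mathbf 1)_a}+O(\varepsilon).$$

If $Z$ is settled, then $\lambda=O(\varepsilon)$ and, by (9), $\dot x_Z=O(\varepsilon)$. This continues the induction. If $Z$ is unsettled, then $\lambda\le-c_0+O(\varepsilon)$.

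Suppose that $Z$ has no anchor. No member is at its lower limit, so $\dot x_i\le u_i$ on $Z$. By (R2), $\mathbf 1^\top\dot x_Z\le-(r-n+1)$. Summing the rows of (9) gives

$$\lambda\le-\frac{r-n+1}{\mathbf 1^\top A^{-1}\mathbf 1}+O(\varepsilon)\le-c_0+O(\varepsilon).$$

The induction has at most $n$ steps, so all constants are uniform. ∎

**Theorem 2 (Optimal Sharing at All Times After a Transient).** Under Assumption 1, fix $\sigma>0$ and $r>n-1$. There are $\eta,T_0>0$, depending only on $q,\mathcal X,\mathcal P,\sigma,r$, such that the following hold for every $b>0$ and every solution of (6).

1. If $p(t)\in\mathcal P$ and $\|\dot p\|\le\eta b$, then $x(t)$ is optimal for $p(t)$ at every $t\ge T_0/b$.
2. If $p$ is constant, then $\ell(x(t))$ is lexicographically nonincreasing. In particular, a peak loading above $\sigma$ never increases.

*Proof.* Rescale time so that $b=1$, and let $\varepsilon\le1$ be as in Lemma 2. There is a constant $C_1$ with $|\dot\ell_k|\le C_1$ for all $k$. Choose $0<\xi\le\min\{1/2,\,c_0/(4C_1)\}$ and define

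$$\Phi(x,p)=\sum_{k=1}^n\xi^k\ell_k(x,p),\qquad \mu=\tfrac12c_0\xi^n .$$

Consider a time at which (8) applies, and let $k$ be the first index with $\ell_k=s$. Almost everywhere, a sorted entry has the same derivative as any loading that equals it. Hence

$$\dot\Phi\le C_0\varepsilon-c_0\xi^k+2C_1\xi^{k+1}\le C_0\varepsilon-\mu\tag{10}$$

at almost every time at which $x$ is not optimal.

First let $p$ be constant, so that we may take $\varepsilon=0$. Let $\Phi^\star(p)$ be the common value of $\Phi$ at the optimal profiles. Almost everywhere, $\dot\Phi=0$ at optimal times and $\dot\Phi\le-\mu$ at the others. Thus $\Phi$ is nonincreasing for every sufficiently small $\xi$, which proves statement 2.

Since $\Phi$ is bounded, every solution reaches the optimal set. That set is closed, so a solution starting outside it needs a positive time to arrive. Every point of $\mathcal X$ is the initial point of a solution. Consequently,

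$$\Psi(x,p):=\Phi(x,p)-\Phi^\star(p)\ge0,$$

with equality exactly at the optimal profiles. In particular, $\Phi^\star(p)=\min_{y\in\mathcal X}\Phi(y,p)$.

Now let $p$ vary. For fixed $y$, the function $t\mapsto\Phi(y,p(t))$ is $\varepsilon$-Lipschitz. So is its minimum over $y$. By (10),

$$\dot\Psi\le(C_0+1)\varepsilon-\mu$$

almost everywhere on $\{\Psi>0\}$. Choose $\eta$ small enough that $\varepsilon\le1$ and $(C_0+1)\varepsilon\le\mu/2$. Then $\Psi$ reaches zero by the time $T_0=2\max\|q\|_\infty/\mu$ and stays there. ∎

The constants $\eta$ and $T_0$ depend on the network. If only the peak is of interest, the topology need not be known and the settling time is explicit.

**Theorem 3 (Unknown Topology).** Let $p$ be constant, and weaken property 2 of Assumption 1 to $J_{ij}\le0$ for $i\ne j$. Suppose that $s^\star=\min_{x\in\mathcal X}\max_iq_i(x)>0$. Run (6) with every IBR compared with all the others. Then the peak $s(t)=\max_iq_i(x(t))$ is nonincreasing, and $s(t)=s^\star$ for

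$$t\ge T:=\frac wb\Big(1+\frac{n}{r-n+1}\Big).\tag{11}$$

If Assumption 1 holds with $\mathcal G$ complete, then $x(t)$ is optimal for $t\ge T$.

*Proof.* Let $Z$ be the set of most loaded IBRs. Equation (9) holds with $\lambda=\dot s$, $\varepsilon=0$, and $f\ge0$. The matrix $A^{-1}$ is nonnegative with a positive diagonal. If $\dot s>0$, then $\dot x_Z>0$, so no member of $Z$ is at a limit. This contradicts (R2). Thus $s$ is nonincreasing.

Suppose that $s(T)>s^\star$. By continuity, there is an interior point $y$ of $\mathcal X$ with $\max_iq_i(y)<s(T)$. Put $D(t)=\max_i(y_i-x_i(t))$.

Let $t\le T$, and suppose that $D(t)>0$ is attained at $i$. The inequality in Lemma 1 remains valid at a global maximizer of $d$, so

$$q_i(x)\le e^{-2D}q_i(y)<s(T)\le s(t).$$

IBR $i$ is therefore not most loaded. It is below its upper limit, so it rises at rate $b$. Since $D(0)<w$, it follows that $x(t)\ge y$ on $[w/b,T]$.

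On that interval no IBR is at its lower limit, and hence $\sum_i\dot x_i\le-(r-n+1)b$. By (11), the sum of the $x_i$ falls by at least $nw$. This is impossible because $x(T)\ge y>x^{\min}$.

For the last assertion, apply the first induction step in the proof of Theorem 1, with a floor below $s^\star$. It shows that a profile with peak $s^\star$ agrees with the optimum on the top plateau and its neighbors. On a complete graph these are all the IBRs. A profile that is optimal for one floor is optimal for all larger floors, by Theorem 1. ∎

**Corollary 1 (Noise, Sampling, and Delay).** Let $p$ be constant, and assume the hypotheses of Proposition 1. For every $\delta>0$ there is an $h>0$, independent of $b$, such that every $h$-accurate implementation satisfies $\|x(t)-x^\star\|_\infty\le\delta$ for all $t\ge T_0/b$.

The proof is in Appendix A.

#### 2) Coupling With the Angle Dynamics

Applied to the instantaneous map, Theorem 2 gives the best voltages for the present angles, as long as $p(t)$ stays in $\mathcal P$. It does not itself imply synchronization. The next theorem treats the complete loop.

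**Theorem 4 (Closed Loop).** Fix $r>n-1$.

1. **Fast Relay.** Let $\tau_\Omega=0$. Let $B_{ij}>0$ on the edges of a connected graph, with $B_{ij}=G_{ij}=0$ for all other $i\ne j$. Suppose that $q(x^{\max})>0$ when $G=0$ and all angles are equal. For every $\gamma_0<\pi/2$ there are $g^\star,b^\star>0$ with the following property. If $\|G\|\le g^\star$, $b\ge b^\star$, and $\max_{i,j}|\theta_{ij}(0)|\le\gamma_0$, then every solution of (1), (2), (6) converges exponentially to a synchronous state with active power sharing. After a finite time, $x(t)$ is exactly optimal for the angles $\theta(t)$.

2. **Slow Relay.** Let $\tau_\Omega\ge0$. Suppose that, for each fixed $x\in\mathcal X$, (1) has a synchronous solution that is exponentially stable up to a common rotation and depends smoothly on $x$. Suppose that $\bar q$ satisfies Assumption 1 and $\bar q(x^{\max})>0$. For every $\delta>0$ there is a tolerance $h$ with the following property. For all sufficiently small $b$, all $x(0)\in\mathcal X$, and all initial angles and frequencies sufficiently close to the synchronous solution, the relay with tolerance $h$ keeps $x(t)$ within $\delta$ of the optimum of $\bar q$ for $t\ge T_0/b$.

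*Proof.* *Part 1.* Fix $\gamma\in(\gamma_0,\pi/2)$. Let $z$ be $\theta$ minus its $S$-weighted mean, with norm $\|z\|^2=\sum_iS_iz_i^2$. Let $\mathcal P$ consist of the pairs $(z,G)$ with angle spread at most $\gamma$ and $\|G\|\le g_0$. This set is convex and compact.

For $G=0$, angle differences only increase $q(x^{\max})$. Hence (4) and $q(x^{\max})>0$ hold on $\mathcal P$ for small $g_0$. For a sufficiently small floor, Proposition 1 gives a unique optimum $x^\star(p)$ throughout $\mathcal P$.

Put $g=\|G\|$. Below, $c$ and $C$ are positive constants independent of $g$ and $b$. As long as the spread is at most $\gamma$, two estimates hold for every voltage signal in $\mathcal X$.

First, the sine terms in $P_i$ are nonnegative at a largest angle and nonpositive at a smallest angle, as in [20]. The spread thus grows at rate at most $Cg$. Second,

$$\tfrac12\tfrac{d}{dt}\|z\|^2\le-m\sum_{\text{edges}}V_iV_jB_{ij}\,\theta_{ij}\sin\theta_{ij}+Cg\|z\|\le-c\|z\|^2+Cg\|z\|.$$

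For small $g$, the first estimate keeps the spread below $\gamma$ until the second has made $z$ small. The spread therefore stays below $\gamma$ forever. Moreover, for any fixed small $R>0$ and all sufficiently small $g$, the ball $\|z\|\le R$ is invariant and is entered in finite time.

Since $\dot z$ is bounded independently of $b$, Theorem 2 gives $x(t)=x^\star(p(t))$ after a finite time, once $b$ is large enough.

The map $x^\star$ is Lipschitz with constant $r/\eta$. To see this, start at an optimum, hold $p$ fixed until $T_0/b$, and then move it along a segment at speed $\eta b$. The state tracks $x^\star$ exactly and has speed at most $rb$.

On the ball, $\partial P/\partial\theta$ is a connected weighted Laplacian plus $O(g)$, and $\partial P/\partial x=O(R+g)$. Writing $F(z)=P(z,x^\star(z,G))$, we obtain

$$(z-z')^\top\big(F(z)-F(z')\big)\ge\big(c-C(R+g)\big)\|z-z'\|^2 .$$

For small $R$ and $g$, the reduced angle flow is a contraction of the ball. It converges exponentially to its unique equilibrium, and $x$ converges with it. At that equilibrium all frequencies agree, and hence so do the ratios $P_i/S_i$.

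*Part 2.* Choose $h$ by applying Corollary 1 to $\bar q$. Let $e$ be the deviation of the relative angles and frequencies from the synchronous solution for $x(t)$.

The linearization at that solution has a quadratic Lyapunov function $W=e^\top M(x)e$, with $M$ smooth and uniformly positive definite on $\mathcal X$. Since $\|\dot x\|_\infty\le rb$, we have

$$\dot W\le-c\|e\|^2+Cb\|e\|$$

for small $e$ and $b$. This is the usual estimate for slowly varying systems [21, Sec. 9.6]. It gives $\|e(t)\|\le C(\|e(0)\|+b)$.

For small $b$ and $e(0)$, each measured loading therefore differs from $\bar q_i(x)$ by less than $h/2$. The relay is then $h$-accurate for $\bar q$, and Corollary 1 applies. ∎

### C. Intuition on Parameter Selection

1. *The ratio $r$.* The condition $r>n-1$ cannot be weakened. Take identical IBRs with identical inductive loads on a complete graph with identical lines, all at their upper limits. If $r\le n-1$, the sliding input $u=(n-1-r)b\mathbf 1/n$ keeps them there, although the plateau has no anchor. A convenient choice is $r=2n-1$, for which (11) becomes $T=2w/b$.

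2. *The rate $b$.* With that ratio and limits of $\pm5\%$, the choice $b=0.02\ \mathrm s^{-1}$ gives $T\approx10$ s in Theorem 3. A larger $b$ permits faster variations in Theorem 2. With substantial losses, only the slow regime of Theorem 4 is certified.

3. *The tolerance $h$.* It should exceed the error in the estimated loading differences. Sampling and delay contribute an amount proportional to $rb$ times the age of the data.

4. *The lower limits.* Impedance loads draw less power at lower voltage. When exact sharing is possible, the optimum is therefore the lowest admissible sharing profile, and the lower limits set the voltage level.

## V. Case Studies

Both examples are exact calculations. We take $G=0$, equal angles, $S_i=1$, and common limits $V^{\min}$ and $V^{\max}$.

### A. Case Study 1: The Cost of Excluding Saturated IBRs

Consider the steady-state rule of [10] in its ideal form, with hard saturation and no damping term. Let $\alpha$ be the average loading. The rule requires $q_i=\alpha$ at unsaturated IBRs, $q_i\ge\alpha$ at a lower limit, and $q_i\le\alpha$ at an upper limit.

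Take a star with $n=2k$ IBRs. The hub, IBR 1, has the only load, an inductor of susceptance $y$. It is joined to $k-1$ nearby IBRs by lines of susceptance $\kappa$, and to $k$ remote IBRs by lines of small susceptance $\epsilon$. Put $Q_0=y(V^{\min})^2$.

The total reactive power is at least $Q_0$, so $\alpha\ge Q_0/(2k)$. A leaf at its lower limit would have $q_i\le0<\alpha$, which the rule forbids. Every leaf therefore has $q_i\le\alpha$, and the remote ones supply only $O(\epsilon)$. For small $\epsilon$, every steady state of the rule satisfies

$$q_1\ge2k\alpha-(k-1)\alpha-O(\epsilon)\ge Q_0/2 .$$

Now let $d=y/(k\kappa)$, and choose $\kappa$ so that $(1+d)V^{\min}\le V^{\max}$. Set the nearby IBRs to $(1+d)V^{\min}$ and all others to $V^{\min}$. The hub supplies $Q_0/k$ and each nearby IBR supplies $(1+d)Q_0/k$. The optimal peak, which the relay attains, is no larger.

The peak under exclusion thus exceeds the optimum by a factor of at least $nV^{\min}/(4V^{\max})$. For limits of $\pm5\%$, this is more than $n/5$. The remote units lower the common setpoint without supplying appreciable power, and the hub covers the shortfall.

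### B. Case Study 2: Zones and the Role of the Graph

Take the path 1–2–3 with line susceptances $2$, load susceptances $(1.2,\,0.1,\,0.9)$, and limits $[0.95,1.05]$. At $V=(0.95,\,1.05,\,0.95)$,

$$q\approx(0.893,\ 0.530,\ 0.622).$$

All three plateaus are settled, so this profile is optimal. IBRs 1 and 3 form separate zones.

Raising $V_3$ to $1$ leaves the peak unchanged but increases $q_3$ to $0.8$. The peak criterion alone does not distinguish the two profiles.

Finally, add a line between IBRs 1 and 3. At the first profile it carries no current, so every voltage and loading is unchanged. However, the plateau $\{1\}$ is no longer settled, and the profile is no longer optimal. No test based only on the steady-state voltages and loadings can therefore recognize the optimum without information about the graph.

## VI. Conclusion

In monotone ac networks with impedance loads, the lexicographically best reactive power allocation under voltage limits can be recognized by comparing neighboring loadings. An ideal relay based on these comparisons reaches it in finite time and holds it exactly under sufficiently slow changes. The coupled angle dynamics were treated for a fast relay with small conductances, and for a slow relay with a stable droop loop and a monotone synchronized map. The results do not cover constant-power loads or synchronization under a fast relay with large losses. Whether the full optimum on a sparse graph is reached in a time independent of the impedances remains open.

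## Appendix A: Proof of Corollary 1

Rescale time so that $b=1$. It suffices to prove the bound at $t=T_0$ for all initial states, since it can then be applied to every interval $[t-T_0,t]$.

If the claim fails, there are $h_k\to0$ and $h_k$-accurate trajectories with $\dot x^k=u^k-\nu^k$ and $\|x^k(T_0)-x^\star\|_\infty>\delta$. The functions $u^k$ and $\nu^k$ are uniformly bounded. Along a subsequence, $x^k\to x$ uniformly on $[0,T_0]$, and $(u^k,\nu^k)\to(u,\nu)$ weakly in $L^2$.

Fix $t$ outside a null set and take $k$ large. Every strict gap between loadings at $x(t)$ persists at $x^k(t)$ and exceeds $2h_k$. Hence $u^k(t)$ satisfies (R1) for $q(x(t))$.

Next, take a plateau of $x(t)$ without a more loaded neighbor. Its most loaded member at $x^k(t)$ receives the input $-r$ by (7). This gives (R2). Since $\mathcal X$ is a box, we also have $\nu^k(t)\in N_{\mathcal X}(x(t))$.

The sets $\mathcal U(q(x(t)))$ and $N_{\mathcal X}(x(t))$ are closed and convex. By Mazur's lemma, they contain $u(t)$ and $\nu(t)$ almost everywhere. Thus $x$ solves (6), and Theorem 2 gives $x(T_0)=x^\star$, a contradiction. ∎

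## Appendix B: Lossy Networks With a Monotone Synchronized Map

Suppose that each IBR is attached by its own connector to a connected network of load buses, and that all lines have positive reactance. Let the network be radial with arbitrary $R/X$ ratios, or meshed with a common ratio.

Linearize at zero load and equal voltages $V$. Then $\partial P/\partial\theta=-V^2B$. This matrix is positive semidefinite with kernel $\mathbb R\mathbf 1$, because $-v^\top Bv$ is the reactive power that the lines consume at real terminal voltages $v$. The synchronous solution of (1) is therefore exponentially stable up to rotation and depends smoothly on the data.

Under active power sharing, all active injections vanish to first order. The active line flows vanish too. In a radial network this follows from flow conservation. With a common ratio it follows because $\theta+(R/X)x$ is harmonic and hence constant.

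The linearized reactive flow on a line is then $V^2(x_i-x_j)/X_{ij}$. Eliminating the connected set of load buses from this Laplacian makes every off-diagonal entry strictly negative. By continuity, $\bar q$ satisfies Assumption 1 with the complete graph for sufficiently light loads and a sufficiently narrow common band. The inequality $\bar q(x^{\max})>0$ remains a separate condition on the loads.
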